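# Truthful Evaluations without a Hierarchy: Asking Workers Instead of Ranking Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervision tree keeps $N$ crowd workers truthful with a constant number of audits, provided that each worker is told their level in the tree. We ask what happens if information flows in the other direction. For discrete tasks and risk-neutral workers who do not communicate, we show that the hierarchy can be replaced by one question, asked before tasks are assigned: do you accept the job?

Our schemes are anonymous, audit at most one task, give each task to at most two workers, and use penalties bounded independently of $N$. In the first scheme, inaccurate work is strictly dominated by declining, whatever free signals the workers share. If tasks have finitely many types and the error threshold is small enough, every proficient worker accepts after two rounds of elimination of strictly dominated strategies. A second scheme needs three rounds. It allows infinitely many types, provided that all workers are proficient and that, given the free signals, every answer has probability bounded below by a constant greater than four times the threshold.

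We also prove lower bounds for binary tasks with all-or-nothing effort. With bounded audits, workloads, redundancy and payments, a scheme that asks nothing in advance needs $\Omega(\log N)$ rounds, and an anonymous one must distribute $\Omega(\log N)$ distinct labels. With the other three quantities bounded, one round requires $\Omega(N)$ audits, whatever is asked.

## 1 Introduction

A requester who hires a large crowd can check only a small part of its work. Comparing workers with each other is cheap, but it also rewards a crowd that agrees on wrong answers. De Alfaro, Faella, Polychronopoulos and Shavlovsky [1] address this with a *supervision tree*. Every worker shares a task with a parent and is penalized for disagreeing on it, and the supervisor sits at the root. Truthfulness passes from each level to the next, so constant supervision suffices for any number $N$ of workers.

The tree makes two demands on the workers. They must be told their level, which takes $\Theta(\log\log N)$ bits, and [1, Theorems 6 and 7] argue that this much information about the hierarchy is necessary. A worker at the bottom must also trust a chain of $\Theta(\log N)$ superiors to be rational, and to trust their own superiors in turn.

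These bits travel from the supervisor to the workers. We ask how many bits are needed if they may travel from the workers to the supervisor. Under the conditions described below, one bit suffices, and it also removes the long chain of trust.

We first study *one-way* schemes, in which workers say nothing before they receive their tasks. We allow arbitrary bounded payment rules, arbitrary finite reports, and audits chosen after the reports are read. For binary tasks with all-or-nothing effort, and with bounded audits, workloads and redundancy, no such scheme improves on the tree by more than a constant factor. Anonymous schemes need $\Omega(\log N)$ labels (Theorem 1). All one-way schemes need $\Omega(\log N)$ rounds of elimination of dominated strategies (Theorem 2).

We then introduce *voluntary* schemes. Each worker accepts or declines, and those who accept are paired at random. In the *pooled* scheme the supervisor audits one pair, and the result enters the penalties of all the other pairs. The audited workers are distributed in the same way as anybody's partner. This lets us charge every participant, in expectation, for at least half of their true error, whatever the others do. Inaccurate work is therefore dominated by declining. A worker who understands this knows that any partner will be accurate, and a proficient worker then accepts (Theorem 3). This last step needs finitely many task types and a small error threshold, but it tolerates any number of unproficient workers.

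If the model is finite and known, and the noise matrices are invertible, the error need not be small and the supervisor may be noisy. One audit then buys the work at almost exactly its cost (Theorem 4). Two rounds cannot be reduced to one without linearly many audits (Theorem 5).

Finally we consider tasks that workers can tell apart, for instance by serial numbers. If the audit is chosen before the reports are read, the logarithmic bound returns, even with two-way communication (Theorem 6). If workers may direct the single audit by challenging their partners, one bit suffices again, provided that all of them are proficient (Theorem 7).

The table gives the number of bits per worker that an anonymous scheme must exchange in advance so that everybody works truthfully in every equilibrium. It refers to binary tasks with all-or-nothing effort, and to bounded audits, workloads, redundancy and payments.

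| Communication | Audit | Indistinguishable tasks | Serial numbers |
|---|---|---|---|
| one-way | before or after the reports | $\Theta(\log\log N)$ | $\Theta(\log\log N)$ |
| two-way | before the reports | $1$ | $\Theta(\log\log N)$ |
| two-way | after the reports | $1$ | $1$ |

## 2 Related Work

Gao, Wright and Leyton-Brown [2] show that workers can defeat peer prediction by coordinating on cheap signals. For a large class of mechanisms, adding peer prediction to spot checks does not reduce the number of checks needed. They note that the tree escapes this conclusion by treating workers differently in advance. In their class, the payment for an unchecked report does not depend on the checks. In our schemes it does.

Goel and Faltings [3] remove the level information of [1] by passing accuracy estimates from worker to worker. They obtain dominance among uniform strategies in the limit where peers share infinitely many tasks. If everybody shirks, their mechanism falls back on giving gold tasks to every worker. In contrast, our partners share one task, and our bounds on audits and redundancy hold in every play of the game. Yu and Zhang [4] protect peer prediction against cheap signals that the principal can sample, making truthfulness a strict and welfare-dominant equilibrium. Our supervisor does not see the cheap signals, and we exclude inaccurate equilibria altogether.

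Rankings are a standard means of making effort the unique outcome in a team, as in Winter [5] and Halac, Lipnowski and Rappoport [6]. Ichihashi, Li and Zou [7] show that the cheapest peer monitoring contracts that make effort uniquely rationalizable can be taken to be hierarchical. Their model has no participation stage and no bound on wages.

The idea of screening workers by an option is not ours. Arya, Glover and Hughes [8] approximately implement optimal team contracts with binary messages in two rounds of strict dominance. Witkowski, Bachrach, Key and Parkes [9] use negative payments to keep poor workers out of peer prediction. Park and Sohn [10] pay agents to quit, so that participation signals effort. Park and Song [11] replace a ranking by bonuses for reporting free riders that are never claimed in equilibrium, and our challenges play a similar role. Our contribution is to make screening work when a single audited task is the only ground truth for the whole crowd, and to separate such schemes from all one-way schemes.

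The use of reports on other tasks to correct an agreement score goes back at least to Dasgupta and Ghosh [12]. Theorem 4 removes known noise by matrix inversion, as surrogate scoring rules do [13].

## 3 Crowdsourcing Model

We use the binary-verifiable model of [1], in which an answer is either right or wrong. We make the noise explicit and add the free signals of [2].

**Tasks.** Each task has a *type* $\tau=(\omega,t)$, drawn independently from a fixed distribution. The correct solution $t$ lies in a finite set $A$ with $|A|\ge2$. The *features* $\omega$ lie in a standard Borel space and may be correlated with $t$. Every worker who holds the task sees its features for free. The scheme does not see them.

**Effort function.** After seeing the features of their tasks, worker $u$ chooses for each task a *level* $e$ from a compact set $\mathcal E_u\subseteq[0,1-1/|A|]$. This costs $f_u(e)\ge0$, where $f_u$ is continuous. The worker receives a signal that equals $t$ with probability $1-e$ and is otherwise a uniformly random wrong answer. The noise is independent across workers and tasks.

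**Supervision.** Our lower bounds apply to the following class of schemes.

**Definition 1.** A *scheme* with parameters $(m,k,r,s,B)$, where $s\ge1$, is a randomized procedure with four stages.

1. Each worker exchanges private messages with the scheme. A worker's *record* consists of everything they say and hear, and takes one of $m$ values.
2. Each worker receives at most $k$ tasks, in a number determined by their record. Each task goes to at most $r$ workers.
3. Each worker submits a report from a finite set. The report may contain more than the answers.
4. The supervisor selects at most $s$ tasks to *audit* and learns their solutions. Each worker receives a transfer, which may depend on everything the scheme has seen and lies in a fixed interval of length $B$.

The scheme is *one-way* if workers say nothing in stage 1. It is *blind* if the choice of audited tasks does not depend on the reports. It is *anonymous* if it is invariant under renaming the workers.

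A tree whose positions are filled at random is anonymous, and its records are the levels.

**Strategies.** A *plan* chooses levels as a function of the features of all the worker's tasks, and a report as a function of those features and the signals. A pure strategy specifies the worker's behavior in stage 1 and a plan for each record. Workers do not communicate with each other. Each minimizes their *loss*, which is expected effort minus expected transfer.

The *error* of a plan is the probability of a wrong answer on a uniformly chosen task of the worker. For a threshold $\varepsilon\in(0,1/2)$, a plan is *truthful* if its error is at most $\varepsilon$.

**Rounds.** Every pure strategy survives $0$ rounds. A pure strategy *survives $j$ rounds* if it survives $j-1$ rounds, and no mixed strategy has strictly smaller loss against all profiles of the others that survive $j-1$ rounds. Nash equilibria use only surviving strategies. We obtain equilibria from Kakutani's fixed point theorem, and from Glicksberg's theorem [14] that a game with compact metric strategy sets and continuous losses has a mixed equilibrium.

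## 4 One-Way Schemes

All our lower bounds use the *basic instance*. Here $t$ is uniform on $\{0,1\}$, and there are two levels, with $f(0)=\kappa>0$ and $f(1/2)=0$. A worker who chooses level $0$ *solves* the task. Tasks have no features unless we say otherwise. Without loss of generality $B\ge\kappa$, and we put
$$\rho=rB/\kappa,\qquad \Lambda=1+4k\rho^2 .$$

The *work* $W$ of a profile is the expected number of worker-task pairs in which the worker solves the task. An answer given without solving is wrong with probability $1/2$. Hence collecting at least $N$ answers with error rate at most $\varepsilon$ requires
$$W\ge(1-2\varepsilon)N. \tag{1}$$

A task of worker $u$ is *exposed* if it is audited or solved by another worker. To *fake* a task is to choose level $1/2$ on it instead of $0$, and to feed the resulting signal to the same reporting rule.

**Lemma 1.** *Fix a profile. Let $J$ be a set of tasks solved by $u$, determined by $u$'s record, features and private randomization. Suppose that the features, if any, are independent of the solutions. Then faking $J$ lowers the loss of $u$ by at least*
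$$\kappa\,\mathbb E|J|-B\Pr(J\text{ contains an exposed task}).$$

*Proof.* The effort saved is $\kappa\,\mathbb E|J|$. Given a run of the original profile, build a second run by keeping the signals of $u$ and all other random choices, and redrawing the solutions of the tasks in $J$. The set $J$ is chosen independently of all solutions. So in the second run the signals of $u$ on $J$ are independent fair coins, and this run has the law of the profile in which $u$ fakes $J$. If no task of $J$ is exposed in the first run, the two runs have the same reports, audit results and transfers. Otherwise the transfers to $u$ differ by at most $B$. ∎

Let $N_i$ be the expected number of workers with record $i$. For a set $S$ of records, put
$$T(S)=s+k\sum_{i\in S}N_i .$$
This bounds the expected number of tasks that are audited or held by a worker with record in $S$. When there are few records, their frequencies have a gap, as was observed in [1].

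**Lemma 2.** *For every $K>0$ there is a set $S$ with $T(S)\le s(1+kK)^m$ and $N_i>K\,T(S)$ for all $i\notin S$.*

*Proof.* Start from the empty set. While some $i\notin S$ has $N_i\le K\,T(S)$, add it to $S$. Each of the at most $m$ steps multiplies $T(S)$ by at most $1+kK$. ∎

We cannot simply let everybody outside $S$ shirk. A lone worker who solves a task may attract the audit through an unusual report, and profit from it. The following proof leaves room for a few such workers.

**Theorem 1.** *On the basic instance, every anonymous one-way scheme has a Nash equilibrium with $W\le s\Lambda^{m+1}$.*

*Proof.* The numbers $N_i$ do not depend on the strategies. Take $S$ from Lemma 2 with $K=4\rho^2$, and put $T=T(S)$ and $q=1/(2\rho)$. For a mixed strategy, let $q_i$ be the expected number of tasks that it solves on record $i$. Restrict every worker to the mixed strategies with $q_i\le q$ for all $i\notin S$. This set is nonempty, compact and convex, so the restricted game has a symmetric equilibrium.

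In this equilibrium, let $J_u$ be the set of tasks that $u$ solves if their record is outside $S$, and let $J_u$ be empty otherwise. Put
$$V=\sum_u\mathbb E|J_u|=\sum_{i\notin S}N_iq_i .$$
Let $X$ be the expected number of exposed tasks in $J_u$, summed over $u$. Faking $J_u$ respects the restriction, so Lemma 1 gives $\kappa V\le BX$.

Tasks that are audited or held by a worker with record in $S$ contribute at most $rT$ to $X$. Any other exposed task of $J_u$ is solved by a second worker with record outside $S$. Given the records, the assignment and the choices of $u$, this has probability at most $rq$. Therefore $X\le rT+rqV$. It follows that $V\le\rho T+V/2$, and so $V\le2\rho T$.

For $i\notin S$ we now have
$$q_i\le \frac{V}{N_i}<\frac{2\rho T}{4\rho^2T}=q .$$
No restriction is binding, so a small step from the equilibrium strategy towards any other strategy is allowed. The loss is linear in a worker's own mixed strategy, so the profile is an equilibrium of the unrestricted game. Its work is at most $T+V\le(1+2\rho)s\Lambda^m\le s\Lambda^{m+1}$. ∎

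**Theorem 2.** *On the basic instance, for every one-way scheme and every $j\ge0$, there is a mixed profile with $W\le s\Lambda^j$ that uses only strategies surviving $j$ rounds.*

*Proof.* We construct such profiles $\sigma^j$, with work $W_j$, by induction. In $\sigma^0$ nobody solves anything. Let $q=1/(2\rho)$. A best response to a profile of survivors of $j-1$ rounds survives $j$ rounds. So Kakutani's theorem, applied to the mixtures of those survivors, gives a profile $\sigma^j$ in which each $\sigma^j_u$ is a best response to the strategies
$$\mu_v=(1-q)\sigma_v^{j-1}+q\,\sigma_v^j\qquad(v\neq u).$$

In the profile $\mu$, call a worker *active* if they draw their strategy from $\sigma^j$. Let $J_u$ be the set of tasks that $u$ solves when active. Since the scheme is one-way, $\sum_u\mathbb E|J_u|=qW_j$. In expectation, at most $s+W_{j-1}$ tasks are audited or solved by inactive workers. Given the assignment and $J_u$, a task of $J_u$ is held by another active worker with probability at most $rq$. Faking $J_u$ cannot help $u$, so Lemma 1 gives
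$$\kappa qW_j\le B\big(r(s+W_{j-1})+rq\cdot qW_j\big).$$
Thus $W_j\le4\rho^2(s+W_{j-1})$, and $s+W_j\le\Lambda(s+W_{j-1})$. ∎

By (1), for fixed $k,r,s,B,\kappa$ and $\varepsilon$, an anonymous one-way scheme needs $\Omega(\log N)$ records, and every one-way scheme needs $\Omega(\log N)$ rounds. A refusal sent after the assignment is just a report, so allowing it does not help.

A tree attains both bounds. Take $k\ge3$, let each worker share one task with their parent and one other task with each of up to $k-1$ children, and use a penalty greater than $2k\kappa$. The induction of [1] then applies with $r=2$ and $s=1$.

## 5 Voluntary Schemes

In a *voluntary* scheme each worker accepts or declines, and is told nothing. Declining has loss $0$. The $n$ workers who accept are paired uniformly at random, with one left over if $n$ is odd. Each receives $k\ge1$ tasks in an independent random order. Partners have exactly one *common task*, and every other task goes to a single worker. Each participant receives a fixed reward minus a penalty.

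These schemes are anonymous and have $m=r=2$. All of ours have $s=1$.

**Definition 2.** Given a penalty constant $C>0$, worker $u$ is *proficient* if some level $e\in\mathcal E_u$ satisfies
$$kf_u(e)+Ce<C\varepsilon/4. \tag{2}$$

In the homogeneous model of [1], every positive level has finite cost. There, any $C>8kf(\varepsilon/8)/\varepsilon$ makes all workers proficient. In the basic instance, any $C>4k\kappa/\varepsilon$ does.

### 5.1 Unknown Effort Functions

The *pooled scheme* pays the reward $C\varepsilon/2$ and assigns scores as follows. We write $x$ for a worker's answer on the relevant task, and $y$ for the partner's answer on it.

- If $1\le n\le16$, the supervisor audits a random task of a random participant. That participant has score $\mathbf 1[x\ne t]$, and nobody else is scored.
- If $n\ge17$, the supervisor audits the common task of a random pair. Each member of the pair has score $\mathbf 1[x\ne t]$. Let $Z$ and $Z'$ be these two scores, in random order. Every other paired worker is scored on their own common task by
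$$\mathbf 1[x\ne y]-Z+2ZZ'+\frac{2Z}{n-1}. \tag{3}$$

Let $p_n$ be the probability that a given participant is scored. A scored worker's penalty is $C/p_n$ times their score, and all other penalties are zero. The expected penalty is thus $C$ times the expected score conditional on being scored. The scheme is blind, and all penalties lie in $[-2C,16C]$.

In (3), the term $-Z$ refunds the disagreements caused by the partner's mistakes. The term $2ZZ'$ charges for shared mistakes, which a comparison between partners cannot reveal.

**Lemma 3.** *Fix the participants and their plans, with $n\ge17$. Let $e_u$ be the error of $u$, and let $\bar e$ be the average error of the other participants. Let $\bar h(\tau)$ be their average probability of error on a task of type $\tau$. Conditional on $u$ being scored by (3), the expected score lies between*
$$\frac{e_u}{2}\qquad\text{and}\qquad e_u+2\,\mathbb E\bar h^2+\frac{2\bar e}{n-1}.$$

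*Proof.* Let $h_v(\tau)$ be the probability that $v$ errs on a task of type $\tau$ placed at random among their tasks. Then $\mathbb Eh_v=e_v$. Given the type of their common task, two partners answer it independently, because their other tasks, orders and noise are independent.

The partner of $u$ is uniform among the other participants. Two answers differ if exactly one of them is wrong, and only if at least one is wrong. Hence
$$h_u+\bar h-2h_u\bar h\ \le\ \Pr(x\ne y\mid\tau)\ \le\ h_u+\bar h. \tag{4}$$

The audited pair is a uniform ordered pair of distinct participants other than $u$. So $\mathbb EZ=\mathbb E\bar h=\bar e$ and $\mathbb E[ZZ']=\mathbb EH$, where $H$ is the average of $h_vh_{v'}$ over such pairs. Let $H_0$ be the average of $h_v^2$ over $v\ne u$. Then
$$\bar h^2=\frac{n-2}{n-1}H+\frac{1}{n-1}H_0,\qquad \bar h^2\le H_0\le\bar h ,$$
and therefore
$$\bar h^2-\frac{\bar h}{n-1}\le H\le\bar h^2. \tag{5}$$

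The audited task and the common task of $u$ have the same distribution, so we may combine (4) and (5) under one expectation. The right inequalities give the upper bound. The left inequalities show that the expected score is at least
$$\mathbb E\big[h_u-2h_u\bar h+2\bar h^2\big]=\mathbb E\Big[h_u-\frac{h_u^2}{2}+2\Big(\bar h-\frac{h_u}{2}\Big)^2\Big]\ge\frac{e_u}{2}. \qquad ∎$$

**Theorem 3.** *Consider the pooled scheme with any number of workers and any effort functions.*

*(a) For every distribution of task types, accepting with a plan that is not truthful is strictly dominated by declining.*

*(b) Suppose that there are finitely many types, each of probability at least $\pi$, and that $\varepsilon\le\pi/16$. Then every strategy of a proficient worker that survives two rounds accepts and is truthful. A Nash equilibrium exists.*

*Proof.* A worker who is audited has expected score $e_u$. Together with Lemma 3, this shows that accepting has loss at least $Ce_u/2-C\varepsilon/2$ against every profile. This is positive when $e_u>\varepsilon$, which proves (a).

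For (b), let the other workers use strategies that survive one round. If $n\ge17$, part (a) gives $\bar e\le\varepsilon$. Thus $\bar h(\tau)\le\varepsilon/\pi$ for every $\tau$, and
$$2\,\mathbb E\bar h^2+\frac{2\bar e}{n-1}\le\frac{2\varepsilon^2}{\pi}+\frac{\varepsilon}{8}\le\frac\varepsilon4 .$$
Let $u$ accept, use a level $e$ that satisfies (2), and answer with the signals. For every $n$, the loss is at most
$$kf_u(e)+Ce+C\varepsilon/4-C\varepsilon/2<0 .$$
So declining is eliminated in the second round. With finitely many types the strategy sets are compact and the losses are continuous, so an equilibrium exists. ∎

The corresponding result for trees [1, Theorem 5] uses a different notion of proficiency and assumes that the population is proficient on average. Theorem 3 needs no assumption on the population, because workers who cannot be truthful stay out.

### 5.2 Known Noise of Any Size

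Theorem 3 asks workers to reach a small error. We now remove this requirement when the model is known.

Suppose that all workers have the same finite set of plans and the same costs. We identify plans that agree almost surely. The signals may follow any law, provided that the workers and the supervisor are independent given the task types. Let $\sigma^*$ be a plan whose answer on a task of type $(\omega,t)$ has law $M(t,\cdot)$. Let an audit return an answer $g$ with law $M_0(t,\cdot)$.

For a function $\ell:A\times A\to\mathbb R$, let $D(\sigma)$ be the expected effort of plan $\sigma$ plus $\mathbb E\,\ell(x,t)$ on a uniformly chosen task. This is the loss that a worker would have if a perfect supervisor checked every worker.

**Theorem 4.** *Suppose that $M$ and $M_0$ are invertible and that $\sigma^*$ is the unique minimizer of $D$. For every $\delta>0$ there is a blind voluntary scheme with one audit, and with transfers bounded independently of $N$, in which accepting with plan $\sigma^*$ is the only strategy that survives two rounds. Each worker's expected transfer then exceeds their expected effort by at most $\delta$.*

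*Proof.* Choose $\gamma>0$ such that $D(\sigma)\ge D(\sigma^*)+\gamma$ for all $\sigma\ne\sigma^*$. We may assume that $\delta<\gamma/2$.

Let $\psi(a)$ and $\psi_0(a)$ be row $a$ of $M^{-1}$ and of $M_0^{-1}$, and let $\mathbf u_t$ be the unit vector of $t$ in $\mathbb R^A$. Then $\mathbb E[\psi_0(g)\mid\tau]=\mathbf u_t$. For a worker $v$ with answer $x_v$, define
$$d_v(\tau)=\mathbb E[\psi(x_v)\mid\tau]-\mathbf u_t .$$
This vector is zero if $v$ uses $\sigma^*$. Its Euclidean norm is always at most $\beta=1+\max_a\|\psi(a)\|$. Write $\ell_x$ for the vector $\ell(x,\cdot)$, choose $\alpha>\max_x\|\ell_x\|$, and put $\lambda=\alpha^2/\gamma$.

We modify the pooled scheme. Set $C=1$, pay the reward $D(\sigma^*)+\delta$, and replace the threshold $17$ by an integer $n_0\ge4+4\lambda\beta^2/\gamma$. An audited worker has score $\langle\ell_x,\psi_0(g)\rangle$, whose expectation is $\mathbb E\,\ell(x,t)$. If the audited pair answers $z$ and $z'$, replace (3) by
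$$\langle\ell_x,\psi(y)\rangle+\lambda Q,\qquad Q=\langle\psi(z),\psi(z')\rangle-\langle\psi(z)+\psi(z'),\psi_0(g)\rangle+1 .$$

Given the audited pair $(v,v')$ and the type of its task, $Q$ has expectation $\langle d_v,d_{v'}\rangle$. Let $\bar d$ be the average of $d_v$ over the participants other than $u$. The average of $\langle d_v,d_{v'}\rangle$ over distinct pairs of them is
$$\frac{(n-1)^2\|\bar d\|^2-\sum_{v\neq u}\|d_v\|^2}{(n-1)(n-2)}\ \ge\ \|\bar d\|^2-\frac{\beta^2}{n-2}.$$
Also $\mathbb E\langle\ell_x,\psi(y)\rangle\ge\mathbb E\,\ell(x,t)-\alpha\,\mathbb E\|\bar d\|$. The expected score of $u$ is therefore at least
$$\mathbb E\,\ell(x,t)+\mathbb E\big[\lambda\|\bar d\|^2-\alpha\|\bar d\|\big]-\frac{\lambda\beta^2}{n-2}\ \ge\ \mathbb E\,\ell(x,t)-\frac\gamma4-\frac\gamma4 .$$

So every plan other than $\sigma^*$ has loss at least $\gamma/2-\delta>0$ against every profile, and is eliminated in the first round. After that round every $d_v$ is zero. Accepting with $\sigma^*$ then has loss exactly $-\delta$, and declining is eliminated. ∎

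### 5.3 Can One Round Suffice?

The next theorem shows that the second round is needed, whatever the scheme asks and however it chooses its audits.

**Theorem 5.** *On the basic instance, every scheme has a mixed profile with $W\le\rho s$ that uses only strategies surviving one round.*

*Proof.* For a mixed strategy $\sigma_v$, let $\tilde\sigma_v$ behave in the same way in stage 1 and fake all the tasks that $\sigma_v$ solves. This map is linear. By Kakutani's theorem there is a profile $\sigma$ in which every $\sigma_u$ is a best response to $\tilde\sigma_{-u}$. Its strategies survive one round.

Under $(\sigma_u,\tilde\sigma_{-u})$ all signals are independent fair coins, just as under $\tilde\sigma$. So the assignment and the set of audited tasks have the same joint law in these two profiles. The expected number $W_u$ of tasks solved by $u$ is the same under $(\sigma_u,\tilde\sigma_{-u})$ as under $\sigma$. Against $\tilde\sigma_{-u}$ only audited tasks are exposed, so Lemma 1 gives
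$$\kappa W_u\le B\Pr\nolimits_{\tilde\sigma}(u\text{ holds an audited task}).$$
At most $rs$ workers hold an audited task. Summing over $u$ completes the proof. ∎

On the basic instance, with bounded workloads, redundancy and payments, one round thus costs $\Omega(N)$ audits while two rounds cost a single audit. By Theorem 2, a one-way scheme needs $\Omega(N)$ audits for every fixed number of rounds.

## 6 Voluntary Schemes with Identifiable Tasks

Theorem 3(b) allows finitely many features. A *serial number* is a feature that is uniform on $[0,1]$ and independent of the solution. It models, for example, a hash of the task. Serial numbers let workers agree to neglect any fraction of the tasks. By Theorem 3(a) this cannot make a participant in the pooled scheme untruthful, but it can keep workers from accepting.

### 6.1 Blind Audits

The difficulty is shared by all anonymous blind schemes.

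**Theorem 6.** *On the basic instance with serial numbers, every anonymous blind scheme, one-way or not, has a Nash equilibrium with $W\le s(1+k\rho)^m$.*

The proof is in Appendix A. Theorem 1 also remains true with serial numbers, since a worker gains nothing from them when everybody else ignores them. The tree is unaffected by them. An anonymous scheme with boundedly many records must therefore both listen before it assigns tasks and read the reports before it audits. We show that the two together suffice.

### 6.2 Audits on Challenge

In the *challenge scheme* the reward is $2C\varepsilon$, and a worker may attach a *flag* to any answer. A common task is *contested* if at least one of its two workers flags it. If exactly one task is contested, the supervisor audits it. If none is contested, the supervisor audits a task of the leftover worker, if there is one, chosen at random in advance. Otherwise there is no audit.

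The *scored task* of a paired worker is their common task. For the leftover worker it is the task just mentioned, and we set $y=t$. A worker is *clear* if no task other than their own scored task is contested. The penalty is $C$ times the score
$$\begin{cases}1&\text{if the worker is not clear,}\\ \mathbf 1[x\ne y]&\text{if the worker is clear and did not flag the scored task,}\\ \mathbf 1[x\ne t]+\tfrac12-\mathbf 1[y\ne t]&\text{if the worker is clear and flagged it.}\end{cases}$$
The supervisor knows $t$ whenever this formula needs it. All penalties lie in $[-C/2,3C/2]$.

A flag is a bet that the partner is wrong. It makes effort worthwhile against any partner, as long as the supervisor is free to settle the bet. A worker who expects the supervisor to be busy does better by declining. The next lemma combines the two cases.

Fix a worker $u$ and the strategies of the others. Let $P$ be the probability that $u$ is clear after accepting, and let $L(\sigma)$ be the loss of accepting with plan $\sigma$. Given the pairing, whether $u$ is clear depends only on the other pairs. So $P$ does not depend on $\sigma$. Moreover, given the pairing, being clear is independent of the scored task and of the reports on it.

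**Lemma 4.** *Let $\varepsilon\le1/8$. Suppose that a randomized plan $\sigma'$ and a number $\alpha>0$ satisfy*
$$L(\sigma')-L(\sigma)<\alpha\big(\tfrac12-P\big)$$
*against every profile in some set. Then a mixture of $\sigma'$ and declining strictly dominates $\sigma$ against that set.*

*Proof.* The reward is at most $C/4$, and the score of a clear worker is at least $-1/2$. Hence
$$L(\sigma)\ge-\frac C4+C(1-P)-\frac{CP}{2}=\frac{3C}{2}\Big(\frac12-P\Big).$$
Switching from $\sigma$ to declining thus changes the loss by at most $-\frac{3C}{2}(\frac12-P)$. Mix $\sigma'$ and declining with weights proportional to $3C/2$ and $\alpha$. The two bounds cancel, and the change in loss is strictly negative. ∎

**Theorem 7.** *Suppose that $\Pr(t=a\mid\omega)\ge\pi$ for all $a$ and $\omega$, that $\varepsilon<\pi/4$, and that all workers are proficient. In the challenge scheme, every strategy that survives three rounds accepts, almost surely raises no flag, and has error at most $\varepsilon$ conditional on almost every value of the features. A Nash equilibrium exists.*

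*Proof.* Since $\pi\le1/2$, Lemma 4 applies. Fix a worker $u$ and a level $e$ that satisfies (2). Put $G=C(\varepsilon/2-2e)$, so that $G>2kf_u(e)$.

*Round 1.* Let $\sigma$ be a plan, and let $R(\cdot\mid\omega,t)$ be the law of its answer and flag on the scored task. Let $\Omega_0$ be the set of features given which this answer is wrong with probability greater than $\varepsilon$. Suppose that $\Omega_0$ has probability $w>0$. We define a randomized plan $\sigma'$ that treats each task separately.

- If $\omega\notin\Omega_0$, the worker places the task at random among $k-1$ imaginary tasks drawn from the task distribution, and simulates the signals on those for free. On the real task the worker does what $\sigma$ would do. This reproduces the expected effort of $\sigma$ on such a task, and the law $R$.
- If $\omega\in\Omega_0$, the worker buys a signal $\hat t$ at level $e$ and draws a report from $R(\cdot\mid\omega,\hat t)$. The worker submits this report if its answer is $\hat t$, and otherwise submits $\hat t$ with a flag.

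The additional effort is at most $wkf_u(e)$.

Now condition on $u$ being clear and on the features of the scored task lying in $\Omega_0$. With probability $1-e$, independently of the type and of $y$, we have $\hat t=t$. In that case $\sigma'$ differs from $\sigma$ only by replacing each wrong answer with the flagged right answer. Each replacement lowers the score by at least $1/2$:

- If the wrong answer was flagged, the score falls by $1$.
- If it was not flagged and $y=t$, the score falls from $1$ to $1/2$.
- If it was not flagged and $y\ne t$, the score falls from at least $0$ to $-1/2$.

With probability $e$ the signal is wrong. The score then rises by at most $3/2$, which bounds its range for fixed $y$ and $t$. The expected change in the score is therefore at most
$$-(1-e)\varepsilon/2+3e/2\le-G/C .$$
Against every profile, it follows that
$$L(\sigma')-L(\sigma)\le w\big(kf_u(e)-PG\big)<wG\big(\tfrac12-P\big).$$
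By Lemma 4, $\sigma$ is eliminated.

*Round 2.* Every possible partner now has error at most $\varepsilon$ given almost every $\omega$. Hence $\Pr(y\ne t\mid\tau)\le\varepsilon/\pi$ for almost every $\tau$. Since $\mathbf 1[x\ne y]\le\mathbf 1[x\ne t]+\mathbf 1[y\ne t]$, a flag raises the score of a clear worker by at least $\frac12-2\cdot\mathbf 1[y\ne t]$. Given $\tau$, the answer $y$ is independent of the report of $u$. So the expected rise is at least $\eta=\frac12-2\varepsilon/\pi>0$.

Suppose that $\sigma$ flags the scored task with probability $\phi>0$, and let $\sigma'$ be $\sigma$ without flags. Then
$$L(\sigma')-L(\sigma)\le-C\eta\phi P<C\eta\phi\big(\tfrac12-P\big).$$
By Lemma 4, $\sigma$ is eliminated.

*Round 3.* Nobody flags, so $P=1$. Accepting, using level $e$ and answering with the signals has loss at most
$$kf_u(e)+C(e+\varepsilon)-2C\varepsilon<0 .$$
So declining is eliminated.

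The existence of an equilibrium is proved in Appendix B. ∎

The basic instance with serial numbers satisfies these hypotheses with $\pi=1/2$, $\varepsilon<1/8$ and $C>4k\kappa/\varepsilon$. This completes the table in the introduction.

## 7 Conclusions

On the basic instance, the supervision tree is optimal up to constant factors among one-way schemes, both in the number of labels and in the depth of reasoning. Asking workers whether they accept, before pairing them, reduces both quantities to constants. Acceptance gives a worker the assurance about a partner that the tree gives through rank.

Our schemes rely on risk neutrality, since workers are charged for the mistakes of others. Their penalties can exceed their rewards. Paying a constant to everybody, including those who decline, makes all transfers nonnegative without changing any incentive. The challenge scheme is also fragile, in that one irrational flag can fine nearly the whole crowd. Our lower bounds are proved for all-or-nothing effort, and we do not claim them for effort functions whose marginal cost vanishes at random guessing. We leave open whether one scheme can handle serial numbers and unproficient workers together.

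## A Proof of Theorem 6

The numbers $N_i$ now depend on the strategies, so we cannot fix the set $S$ in advance. We use the serial numbers to apply different sets to different tasks.

A *color* is a set $S$ of records. Given a probability vector $w$ on colors, divide $[0,1]$ into intervals of lengths $w_S$, and color each task by the interval that contains its serial number. Consider the pure strategies that use serial numbers only through their colors, and that never solve a task of color $S$ on a record outside $S$. Let $\Sigma$ be the simplex of their mixtures. It is finite-dimensional and does not depend on $w$.

When everybody plays $\sigma\in\Sigma$, the numbers $N_i$ are continuous functions of $\sigma$. Call $S$ *admissible for $\sigma$* if
$$T(S)\le s(1+k\rho)^m\qquad\text{and}\qquad N_i\ge\rho\,T(S)\ \text{ for all } i\notin S .$$
These conditions are closed, and by Lemma 2 some set is admissible. Losses are continuous in the strategies and in $w$, and linear in a worker's own strategy. Kakutani's theorem therefore gives a pair $(\sigma,w)$ with two properties:

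- The vector $w$ is supported on sets admissible for $\sigma$.
- Under the coloring $w$, the strategy $\sigma$ is a best response within $\Sigma$ when all others play $\sigma$.

We show that no deviation by a worker $u$ is profitable. Nobody else uses the position of a serial number within its interval, so for $u$ this position is only private randomization. It is therefore enough to consider a pure deviation that uses only colors. Let $J$ be the set of tasks that it solves although the record of $u$ is not in their color.

Fix a color $S$ with $w_S>0$ and a record $i\notin S$. Let $F_S$ be the event that $u$ holds a task that is audited or held by a worker with record in $S$. A task of $u$ with color $S$ can be exposed only on $F_S$. When everybody plays $\sigma$, the expected number of workers who hold such a task is at most $rT(S)$. By anonymity,
$$\Pr(F_S\mid u\text{ has record }i)\le\frac{rT(S)/N}{N_i/N}\le\frac r\rho=\frac\kappa B .$$

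This conditional probability is unchanged by the deviation, because the record includes everything that $u$ said and the audit is blind. It is also unchanged by conditioning on the colors, which are independent of the records, the assignment and the audit. So, given the record and colors of $u$, each task of $J$ is exposed with probability at most $\kappa/B$.

By Lemma 1 and a union bound, faking $J$ does not raise the loss of the deviation. The resulting strategy lies in $\Sigma$, so it is no better than $\sigma$. Thus the profile in which everybody plays $\sigma$ is an equilibrium.

Only workers with records in $S$ solve tasks of color $S$. Since colors are independent of the records and the assignment,
$$W\le\sum_Sw_S\,k\sum_{i\in S}N_i\le s(1+k\rho)^m. \qquad ∎$$

## B Existence of an Equilibrium in Theorem 7

Consider the auxiliary game in which everybody accepts, raises no flag and answers with their signals. Each worker $u$ chooses only a single level in $\mathcal E_u\cap[0,\varepsilon]$. This set is compact, and it is nonempty by (2). So the auxiliary game has a mixed equilibrium. We show that it is an equilibrium of the challenge scheme.

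Against this profile, $P=1$. A *local rule* consists of a level $e'$ and a map from signals to answers and flags. Its loss at $\omega$ is
$$kf_u(e')+C\,\mathbb E[\text{score}\mid\omega]-2C\varepsilon .$$
By the simulation of imaginary tasks in Round 1, the loss of any plan is an average over $\omega$ of losses of mixtures of local rules. By compactness, a best local rule exists for each $\omega$. The calculation of Round 1 with $P=1$ shows that its error given $\omega$ is at most $\varepsilon$. The calculation of Round 2 shows that we may take it to raise no flag.

The map from signals to answers of such a rule is onto, since otherwise its error would be at least $\pi$. So the map is a permutation. If it were not the identity, some answer $a$ would be given only on a single signal $a'\ne a$. When $t=a$, that signal has probability $e'/(|A|-1)\le1/2$. The error would then be at least $\pi/2>\varepsilon$. Hence the map is the identity, and $e'\le\varepsilon$.

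The noise is symmetric among the answers, so the loss of a rule of this form does not depend on $\omega$. A best response in the auxiliary game is therefore best among all plans. By the calculation of Round 3, it is also better than declining. ∎
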